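# LOWER ORDER MULTIPLIER METHODS FOR EQUALITY CONSTRAINED CONVEX PROGRAMS: THE CRITICAL ORDER 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the method of multipliers with augmenting function $\|\cdot\|^\alpha$, $0<\alpha<1$, a fixed penalty parameter and exactly solved subproblems. The programs are convex, have $m$ affine equality constraints, and possess a solution and a Lagrange multiplier. Let $K$ be a strict upper bound on the initial distance to the multiplier set, measured in units of the first multiplier step. For the $l_1$ and $l_\infty$ norms, we determine exactly the worst-case number of multiplier updates over all dimensions. It is asymptotic to $K/(1-2\alpha)$ for $\alpha<1/2$ and to $K^2$ for $\alpha=1/2$. For $\alpha>1/2$ and $K$ above an explicit threshold, the method still terminates, but its worst-case number of updates is $\exp(\exp(\Theta(m)))$. The upper bounds hold for every norm, and the lower bounds hold for smooth strongly convex objectives.

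**Key words:** *generalized augmented Lagrangian, method of multipliers, exact penalty parameter, finite termination, worst-case complexity*

**Mathematics Subject Classification:** *90C25, 90C60, 65K05*

## 1 Introduction

Huang and Yang [7] introduced generalized augmented Lagrangians, whose augmenting functions need not be convex. For equality constraints $g(x)=0$, they studied in [8] the functions
$$L^\alpha(x,y,r)=f(x)+\langle y,g(x)\rangle+r\|g(x)\|^\alpha$$
with the $l_1$ and $l_\infty$ norms. They showed that lowering the order $\alpha$ lowers the least local exact penalty parameter. They also proved convergence theorems for stationary points of $L^\alpha$ and of its smooth approximations.

In those theorems the multipliers form an arbitrary bounded sequence and $r$ tends to infinity. However, each infeasible stationary point supplies a new multiplier estimate (compare formula (22) of [8]). Suppose that we keep $r$ fixed, possibly below the least exact penalty parameter, and feed this estimate back. How many updates are needed, and does a lower order help?

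For convex programs and the quadratic augmenting function, the resulting method is the proximal point method on the dual problem [14]. Nonquadratic convex augmenting functions were treated by Kort and Bertsekas [9], and powers $\alpha>1$ have recently been analyzed in [10, 12]. The global rate in [12] for the method without averaging depends on the size of a dual level set. Modified subgradient methods such as [1] allow general augmenting functions, but they increase the penalty parameter.

The closest work concerns $\alpha=1$. The dual iteration then maximizes the dual function over a ball of radius $r$. This is the boxstep method [11], or ball-proximal point method [4]. In the Euclidean norm it needs at most $\lceil K^2\rceil$ steps, where $K$ is the initial distance divided by $r$ [4]. This bound is asymptotically sharp in high dimension, while the worst case in a fixed dimension is linear in $K$ [13]. In other norms the distance to the solution can increase, and the contraction factors obtained in [5] involve the distances of the later iterates.

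In this paper we answer the question for $0<\alpha<1$ and the two norms of [8], for convex programs having a solution and a Lagrange multiplier. The worst-case number of updates over all dimensions is exactly an exit time of the scalar iteration
$$K\mapsto (K-1)^{1-\alpha}(K+1)^\alpha .$$
It follows that a bound independent of the number $m$ of constraints exists for every $K$ if and only if $\alpha\le 1/2$. For $\alpha>1/2$ and $K$ above an explicit threshold, we prove upper and lower bounds that are both doubly exponential in $m$. No such transition occurs for the Euclidean norm. Our construction also gives a doubly exponential lower bound for the boxstep method, for every $K>1$.

Throughout, we count multiplier updates only. The subproblems are nonconvex in general, and we do not estimate the cost of solving them.

## 2 Generalized Augmented Lagrangian and Multiplier Method

Consider the program
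$$\text{(CP)}\qquad \inf f(x)\quad\text{s.t.}\quad g(x)=Ax-b=0,$$
where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $A$ is an $m\times n$ matrix. Let $M_{CP}$ be its optimal value, and put
$$L(x,y)=f(x)+\langle y,g(x)\rangle,\qquad d(y)=\inf_xL(x,y).$$
We assume that (CP) has a solution with finite value and that the multiplier set $\Lambda=\{y:d(y)=M_{CP}\}$ is nonempty. It may be unbounded.

Let $\|\cdot\|$ be a norm on $\mathbb R^m$ with dual norm $\|\cdot\|_*$, and let $|\cdot|$ be the Euclidean norm. Unless stated otherwise, $0<\alpha<1$.

**Proposition 2.1.** Let $\bar x\in\operatorname{dom}f$ be a local minimizer of $L^\alpha(\cdot,y,r)$, and let $t=\|g(\bar x)\|$. If $t=0$, then $\bar x$ solves (CP). If $t>0$, there is $v$ with $\|v\|_*=1$ and $\langle v,g(\bar x)\rangle=t$ such that $\bar x$ minimizes $L(\cdot,y+r\alpha t^{\alpha-1}v)$.

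**Proof.** If $t=0$, then $\bar x$ is a local solution of the convex program (CP), hence a global one. Let $t>0$. By concavity of $s^\alpha$, the convex function
$$L(x,y)+rt^\alpha+r\alpha t^{\alpha-1}(\|g(x)\|-t)$$
majorizes $L^\alpha(x,y,r)$ and agrees with it at $\bar x$. So $\bar x$ minimizes this function, and the subdifferential sum and chain rules give $v$. □

This leads to the following method.

**Multiplier method.** Fix $r>0$ and $y_0$. For $k=1,2,\dots$, find a local minimizer $x_k\in\operatorname{dom}f$ of $L^\alpha(\cdot,y_{k-1},r)$. Stop if $g(x_k)=0$. Otherwise take $v_k$ from Proposition 2.1 and set
$$t_k=\|g(x_k)\|,\qquad \ell_k=r\alpha t_k^{\alpha-1},\qquad y_k=y_{k-1}+\ell_kv_k. \tag{1}$$

We call this the *local version*. In the *global version*, each $x_k$ is required to be a global minimizer. To treat both together, put
$$\kappa=1\ \text{ in the local version},\qquad \kappa=1/\alpha\ \text{ in the global version}.$$

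Let $y^*$ be a point of $\Lambda$ nearest to $y_0$ in the dual norm, and let $R=\|y^*-y_0\|_*$. Then $R$ is the least exact penalty parameter of order one, that is, the least $\rho\ge0$ with $L^1(\cdot,y_0,\rho)\ge M_{CP}$. Indeed, $L^1(\cdot,y_0,R)\ge L(\cdot,y^*)\ge M_{CP}$. Conversely, if $\rho$ has this property, the sum rule at a solution of (CP) gives a multiplier within distance $\rho$ of $y_0$.

**Definition 2.1.** A *run of length $N$* is an initial segment of $N$ iterations in which $x_1,\dots,x_N$ are all infeasible. Its *initial ratio* is
$$K_0=\frac R{\ell_1}=\frac{R\,t_1^{1-\alpha}}{r\alpha}.$$
For a given order, norm and version, $N(m,K)$ is the supremum of the lengths of runs with $K_0<K$. The supremum is taken over all programs (CP) with $m$ constraints and all $y_0$ and $r$.

For $K\ge1$, let
$$F(K)=(K-1)^{1-\alpha}(K+1)^\alpha,\qquad T(K)=\inf\{j\ge0:F^j(K)\le\kappa\}.$$
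Here $F^j$ is the $j$th iterate of $F$, and $\inf\emptyset=+\infty$.

## 3 Convergence Analysis

### 3.1 Upper Bounds for an Arbitrary Norm

Consider a run of length $N$, and put
$$H_k=M_{CP}-L(x_k,y_{k-1}),\qquad S_k=R+\sum_{i<k}\ell_i .$$

**Lemma 3.1.** For $1\le k\le N$,
$$\kappa\ell_kt_k\le H_k\le\langle y^*-y_{k-1},g(x_k)\rangle\le t_kS_k, \tag{2}$$
$$H_{k+1}\le H_k-\ell_kt_k\qquad(k<N), \tag{3}$$
$$\langle y_j-y_{k-1},g(x_k)\rangle\ge0\qquad(k\le j\le N). \tag{4}$$

**Proof.** Since $x_k$ minimizes $L(\cdot,y_k)$,
$$H_k-\ell_kt_k=M_{CP}-d(y_k)\ge0. \tag{5}$$
In the global version we also have $L^\alpha(x_k,y_{k-1},r)\le M_{CP}$, that is, $H_k\ge rt_k^\alpha=\ell_kt_k/\alpha$. The rest of (2) follows from $M_{CP}\le L(x_k,y^*)$ and $\|y^*-y_{k-1}\|_*\le S_k$.

Inequality (3) follows from (5) and $L(x_{k+1},y_k)\ge d(y_k)$. By (3) and (5), $d(y_k)$ is nondecreasing. Hence, for $j\ge k$,
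$$\langle y_j-y_k,g(x_k)\rangle=L(x_k,y_j)-d(y_k)\ge d(y_j)-d(y_k)\ge0.$$
Adding $\langle y_k-y_{k-1},g(x_k)\rangle\ge0$ gives (4). □

Define
$$a_k=\frac{\ell_kt_k}{H_k},\qquad b_k=\frac{\ell_k}{S_k},\qquad \Phi_k=\frac{H_k^{1-\alpha}S_k^\alpha}{r\alpha}.$$
The idea of following the product of an error and an accumulated step length comes from the analysis of the pure greedy algorithm by DeVore and Temlyakov [2].

By (1), $1/\Phi_k=a_k^{1-\alpha}b_k^\alpha$. Since $b_k\le a_k$ by (2), Lemma 3.1 gives
$$b_k\le\frac1{\Phi_k}\le a_k\le\frac1\kappa,\qquad \Phi_{k+1}\le\Phi_k(1-a_k)^{1-\alpha}(1+b_k)^\alpha. \tag{6}$$
In particular, $\Phi_1\le1/b_1=K_0$.

**Proposition 3.1.** For every norm and every $K>\kappa$, we have $N(m,K)\le T(K)$.

**Proof.** By (6), $\Phi_k\ge\kappa$ and $\Phi_{k+1}\le F(\Phi_k)$. The function $F$ is strictly increasing, so $\kappa\le\Phi_k<F^{k-1}(K)$ for $k=1,\dots,N$. Hence $T(K)\ge N$. □

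The next bound remains finite when $T(K)=+\infty$.

**Proposition 3.2.** For every norm, the length of a run satisfies
$$N\le\frac{2K_0}{1-\alpha}\,C^{(1+C)^m},\qquad C=\frac8{1-\alpha}.$$

**Proof.** Let $\delta=(1-\alpha)/2$. Call $k$ *steep* if $b_k>\delta a_k$, or equivalently $H_k>\delta t_kS_k$. Put
$$w_k=(y^*-y_{k-1})/S_k,\qquad n_k=g(x_k)/t_k.$$
Then $\|w_k\|_*\le1$ and $\|n_k\|\le1$. If $k$ is steep, (2) gives $\langle w_k,n_k\rangle>\delta$. For $j>k$, (4) gives
$$\langle w_j,n_k\rangle\le\langle y^*-y_{k-1},n_k\rangle/S_j\le S_k/S_j.$$
Therefore
$$\|w_k-w_j\|_*>\delta/2\quad\text{if $k$ is steep and }S_j\ge2S_k/\delta. \tag{7}$$

Let $k_1$ be the first steep index, if there is one. As long as possible, let $k_{i+1}$ be the first steep index $k$ with $S_k\ge2S_{k_i}/\delta$. By (7), the dual balls of radius $\delta/4$ about the points $w_{k_i}$ are disjoint. They lie in the ball of radius $1+\delta/4$ about the origin. Comparing volumes shows that at most $(1+4/\delta)^m$ indices are selected.

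Consider the steep indices $k\ge k_i$ that precede the next selected index, or all steep $k\ge k_i$ if $k_i$ is the last one. They satisfy $S_{k+1}\le2S_k<4S_{k_i}/\delta$. So the product of $1+b_k=S_{k+1}/S_k$ over them is at most $4/\delta=C$. Consequently,
$$B:=\prod_{k\text{ steep}}(1+b_k)\le C^{(1+C)^m}.$$

If $k$ is not steep, the weighted arithmetic-geometric mean inequality gives
$$(1-a_k)^{1-\alpha}(1+b_k)^\alpha\le1-(1-\alpha)a_k+\alpha b_k\le1-\delta a_k.$$
If $k$ is steep, the left side is at most $(1-\delta a_k)(1+b_k)$. Thus $\Phi_k\le K_0B\prod_{i<k}(1-\delta a_i)$. Since $a_k\Phi_k\ge1$, telescoping yields
$$N\le K_0B\sum_{k=1}^Na_k\prod_{i<k}(1-\delta a_i)\le\frac{K_0B}{\delta}.\qquad\square$$

**Remark 3.1.** For the Euclidean norm, $v_k=g(x_k)/t_k$, and (2) gives $\langle y^*-y_k,v_k\rangle\ge0$. Hence $|y^*-y_k|$ is nonincreasing, and $S_k$ may be replaced by $R$ in (2) and in $\Phi_k$. Then $1\le\Phi_{k+1}\le\Phi_k-(1-\alpha)$, so $N\le K_0/(1-\alpha)$ in every dimension.

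### 3.2 Programs with Long Runs

In this subsection we allow $0<\alpha\le1$. We take $n=m$, $g(x)=x$, $y_0=0$ and $r=1/\alpha$. The objective will be smooth and strongly convex. Thus the constraint gradients are linearly independent, $\Lambda=\{-\nabla f(0)\}$, and the update $y_k=-\nabla f(x_k)$ is uniquely determined.

We first prescribe the iterates and then interpolate the objective, as is done in performance estimation [15].

**Lemma 3.2.** Let $x_1,\dots,x_N$ be nonzero vectors and let $t_k=\|x_k\|$. Let $w,v_1,\dots,v_N$ have dual norm one and satisfy $\langle w,x_k\rangle=\langle v_k,x_k\rangle=t_k$. Define $y_k$ by (1). Introduce a further index $*$, with $x_*=0$, $t_*=0$ and a vector $y_*$. For given numbers $\phi_j$, put $E_j(y)=\phi_j+\langle y,x_j\rangle$, and suppose that
$$E_j(y_k)>E_k(y_k)\qquad(j,k\in\{1,\dots,N,*\},\ j\ne k). \tag{8}$$
Then there is a strongly convex $f\in C^\infty(\mathbb R^m)$ such that $\nabla f(x_j)=-y_j$ for all $j$, and $x_k$ is a strict local minimizer of $L^\alpha(\cdot,y_{k-1},r)$ for $1\le k\le N$. If, in addition,
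$$E_j(y_{k-1})+rt_j^\alpha>V_k:=E_k(y_{k-1})+rt_k^\alpha\qquad(1\le k\le N,\ j\ne k), \tag{9}$$
then $f$ can be chosen so that each $x_k$ is the unique global minimizer.

**Proof.** For $\mu,\eta>0$ and every index $j$, let
$$h_j(x)=\phi_j-\langle y_j,x-x_j\rangle+\mu\left(\sqrt{|x-x_j|^2+\eta^2}-\eta+|x-x_j|^2\right).$$
By (8), we can fix $\mu$ so that $h_k(x_j)<\phi_j=h_j(x_j)$ for all $j\ne k$ and all $\eta$.

Let $1\le k\le N$. Since $\|x\|\ge t_k+\langle v_k,x-x_k\rangle$, Taylor's formula gives a constant $C_1$ such that, near $x_k$,
$$r\|x\|^\alpha\ge rt_k^\alpha+\langle y_k-y_{k-1},x-x_k\rangle-C_1|x-x_k|^2.$$
Also, $\sqrt{s^2+\eta^2}-\eta\ge s^2/(3\eta)$ for $0\le s\le\eta$. So we can fix $\eta$ such that, for all these $k$,
$$h_k(x)+\langle y_{k-1},x\rangle+r\|x\|^\alpha>V_k\qquad(0<|x-x_k|\le\eta). \tag{10}$$

If (9) holds, we introduce some further functions. Let $\Pi$ be the convex hull of the half-lines $\{x_j\}\times[\phi_j,\infty)$. It is the epigraph of a proper polyhedral convex function. For a convex combination $x=\sum\pi_jx_j$, the hypothesis on $w$ gives $\|x\|=\sum\pi_jt_j$. Concavity of $t^\alpha$ and (9) therefore imply
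$$s+\langle y_{k-1},x\rangle+r\|x\|^\alpha>V_k\qquad((x,s)\in\Pi,\ x\ne x_k).$$
Thus $\Pi$ does not meet the set
$$B_k=\{(x,s):|x-x_k|\ge\eta,\ \ h_k(x)\le s\le V_k-\langle y_{k-1},x\rangle-r\|x\|^\alpha\}.$$
This set is compact because $h_k$ grows quadratically.

A closed proper convex function is the supremum of its affine minorants. By compactness, there are finitely many affine functions $e_i$ such that $e_i(x_j)<\phi_j$ for all $i,j$, and every $(x,s)\in\bigcup_kB_k$ satisfies $e_i(x)>s$ for some $i$. Add a small positive multiple of $|x|^2$ to each $e_i$, keeping both properties.

Now let $f$ be a regularized maximum of the $h_j$ and, when (9) holds, of the $e_i$. That is, apply to these functions the convolution $\mathcal M$ of the maximum function with an even smooth probability density of small support. The function $\mathcal M$ is smooth, convex and nondecreasing in each argument, and it majorizes the maximum. It commutes with adding a common constant to all arguments. It equals the maximum wherever one argument exceeds the others by a prescribed small margin.

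Hence $f$ is smooth and strongly convex, and $f=h_j$ near $x_j$. This gives $\nabla f(x_j)=-y_j$, and (10) gives strict local minimality.

Finally, suppose that (9) holds, $|x-x_k|\ge\eta$ and $L^\alpha(x,y_{k-1},r)\le V_k$. Then $(x,f(x))\in B_k$, so $e_i(x)>f(x)$ for some $i$. This is impossible. □

The runs will consist of phases. In phase $p$, the residual has direction $u_p$ and the multiplier moves in direction $z_p$. We arrange that this motion increases, at the greatest possible rate, the multiplier errors that the next $W$ phases must correct.

**Definition 3.1.** Let $P,W$ be positive integers and $0<\beta<1$. A *$(P,W,\beta)$-system* consists of vectors $u_1,\dots,u_P$ of norm one and $w,z_1,\dots,z_P$ of dual norm one such that
$$\langle w,u_p\rangle=\langle z_p,u_p\rangle=1,$$
$$\langle z_p,u_q\rangle=-1\quad(p<q\le p+W),\qquad\langle z_p,u_q\rangle\ge1-\beta\quad(q<p).$$

**Lemma 3.3.** Let the norm be $l_1$ or $l_\infty$, and fix $W$ and $\beta$.

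(i) A $(P,W,\beta)$-system exists in $\mathbb R^m$ whenever $P\le m$.

(ii) There is $c>0$ such that, for all large $m$, such a system exists with $P\ge\exp(cm)$.

**Proof.** Put $\eta=\beta/(2W)$. Suppose that $A_1,\dots,A_P\subset\{1,\dots,m\}$ have a common size $h\ge1$ and satisfy:

- $A_p\cap A_q=\emptyset$ for $0<|p-q|\le W$;
- $A_p\cap A_q$ has at most $\eta h$ elements for $p\ne q$;
- $m\notin A_p$ for $p<P$.

Regard sets with other indices as empty. Write $\mathbf 1$ for the vector of ones and $\mathbf 1_A$ for an indicator vector. For the $l_1$ norm, take
$$u_q=\mathbf 1_{A_q}/h,\qquad z_p=\mathbf 1-2\cdot\mathbf 1_{A_{p+1}\cup\dots\cup A_{p+W}},\qquad w=\mathbf 1.$$
For the $l_\infty$ norm, take
$$u_q=\mathbf 1-2\cdot\mathbf 1_{A_{q-W}\cup\dots\cup A_{q-1}},\qquad z_p=\mathbf 1_{A_p}/h,\qquad w=\mathbf 1_{\{m\}}.$$
In both cases the required equalities hold, and $\langle z_p,u_q\rangle\ge1-2W\eta=1-\beta$ for $q<p$.

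For (i), take $A_p=\{p\}$.

For (ii), we use Gilbert's greedy construction of codes [3]. Fix an integer $Q\ge2/\eta$ and let $h=\lfloor(m-1)/((W+1)Q)\rfloor$. By Hoeffding's inequality [6], a sum of $h$ independent $\{0,1\}$-valued variables exceeds its mean by $sh$ with probability at most $\exp(-2s^2h)$. So the fraction of words in $\{1,\dots,Q\}^h$ that agree with a given word in more than $\eta h$ places is at most $\exp(-\eta^2h/2)$.

Greedy selection therefore gives $P\ge\exp(\eta^2h/2)$ words $\omega_p$, any two of which agree in at most $\eta h$ places. Label distinct coordinates below $m$ by the elements of $\{0,\dots,W\}\times\{1,\dots,h\}\times\{1,\dots,Q\}$, and take
$$A_p=\{(p\bmod(W+1),\,i,\,\omega_p(i)):1\le i\le h\}.\qquad\square$$

**Proposition 3.3.** Fix a version of the method and numbers $0<\theta_-\le\theta_+<1/\kappa$. For every sufficiently small $\beta>0$ there is $W$ with the following property. Suppose that a $(P,W,\beta)$-system exists in $\mathbb R^m$. Let $K>0$ and positive integers $N_1,\dots,N_P$ be such that the recursion
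$$\Psi_1=(1-\beta)K,\qquad\theta_p=\frac{N_p}{\Psi_p},\qquad\Psi_{p+1}=\Psi_p(1-\theta_p)^{1-\alpha}\big(1+(1-\beta)\theta_p\big)^\alpha \tag{11}$$
gives $\theta_p\in[\theta_-,\theta_+]$ for $p\le P$. Then some strongly convex $f\in C^\infty(\mathbb R^m)$ admits a run of length $N_1+\dots+N_P$ with $R=K$ and $t_1<1$. Its iterates are strict local minimizers in the local version and unique global minimizers in the global version.

**Proof.** Take $\beta<\theta_-/2$. In the global version $\theta_+<\alpha$, so we may also require
$$(1-\beta)\frac{1-\theta_+}{1+\theta_+}>\frac{1-\alpha}{1+\alpha}. \tag{12}$$
Choose $W$ with $2(1+\theta_-/2)^{-W}<\beta$.

*Step 1: the phases.* Starting from $\tau_1=1$ and $\Sigma_1=K$, define
$$\tau_{p+1}=\frac{1-\theta_p}{1+(1-\beta)\theta_p}\,\tau_p,\qquad\Sigma_{p+1}=\big(1+(1-\beta)\theta_p\big)\Sigma_p.$$
Put $\lambda_p=\tau_p^{\alpha-1}$ and $G_p=(1-\beta)\tau_p\Sigma_p$. The numbers $\tau_p,\lambda_p,\Sigma_p,G_p$ play the roles of $t_k,\ell_k,S_k,H_k$ at the start of phase $p$.

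Induction using (11) gives $\Psi_p=(1-\beta)\Sigma_p/\lambda_p$. Hence
$$\Sigma_{p+1}=\Sigma_p+N_p\lambda_p,\qquad G_{p+1}=G_p-N_p\lambda_p\tau_p=(\Psi_p-N_p)\lambda_p\tau_p>0. \tag{13}$$
Moreover,
$$\tau_{p+1}<(1-\beta)\tau_p,\qquad\Sigma_{p+1}\ge(1+\theta_-/2)\Sigma_p. \tag{14}$$

Let $Y_0=0$, $Y_p=Y_{p-1}+N_p\lambda_pz_p$ and $y_*=Kw$. Define the affine functions
$$D_q(y)=-G_q+\tau_q\langle y-Y_{q-1},u_q\rangle\qquad(1\le q\le P),$$
and put $D_0\equiv0$ and $\tau_0=0$.

*Step 2: inequalities leading to (8).* By Definition 3.1,
$$\langle y_*-Y_{q-1},u_q\rangle\ge\Sigma_q-2\sum_{i<q-W}N_i\lambda_i.$$
The last sum is either empty or at most $\Sigma_{q-W}\le(1+\theta_-/2)^{-W}\Sigma_q$. So the right side exceeds $(1-\beta)\Sigma_q$, and
$$D_q(y_*)>0\qquad(1\le q\le P). \tag{15}$$

Traverse the polygonal path $Y_0,\dots,Y_P$ at unit speed in the dual norm. Let $D$ be the function of the path parameter that equals $D_i$ on the $i$th edge. By (13), it is continuous and negative.

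Fix $q\ge1$. The difference $D_q-D$ vanishes on edge $q$. On edge $i$ its slope is $\tau_q\langle z_i,u_q\rangle-\tau_i$. By (14) and Definition 3.1, this slope is negative for $i<q$ and positive for $i>q$. Consequently,
$$D_q(y)\ge D_p(y)\qquad(y\in[Y_{p-1},Y_p],\ 0\le q\le P), \tag{16}$$
with strict inequality when $q<p$ and $y\ne Y_{p-1}$.

*Step 3: inequalities leading to (9).* This step is needed only in the global version. Let $y=Y_p-\sigma z_p$ with $\lambda_p\le\sigma\le N_p\lambda_p$. We claim that
$$D_q(y)+r\tau_q^\alpha>D_p(y)+r\tau_p^\alpha\qquad(q\ne p). \tag{17}$$
For $1\le q<p$, this follows from (16) and $\tau_q>\tau_p$.

For the remaining $q$ we have $\tau_q<\tau_p$, and hence $\tau_q^\alpha\ge\lambda_p\tau_q$. It therefore suffices to prove
$$D_q(y)-D_p(y)>\lambda_p(\tau_p-\tau_q)/\alpha. \tag{18}$$
Note that $D_p(y)=-G_{p+1}-\sigma\tau_p$. Put $\bar\tau=(1-\beta)\tau_{p+1}$. By (12),
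$$\tau_p+\tau>(\tau_p-\tau)/\alpha\qquad(\tau\ge\bar\tau). \tag{19}$$
If $q=p+1$, then $D_q(y)-D_p(y)=\sigma(\tau_p+\tau_{p+1})$, and (19) gives (18).

If $q=0$ or $q\ge p+2$, then $0\le\tau_q\le\bar\tau$. We have $D_q(y_*)\ge0$ and $\|y_*-y\|_*\le\Sigma_{p+1}-\sigma$, so $D_q(y)\ge-\tau_q(\Sigma_{p+1}-\sigma)$. Thus
$$D_q(y)-D_p(y)\ge(\bar\tau-\tau_q)\Sigma_{p+1}+\lambda_p(\tau_p+\tau_q).$$
This lower bound and the right side of (18) are both affine in $\tau_q$, so it suffices to compare them at $\bar\tau$ and at $0$. At $\bar\tau$, use (19). At $0$, the lower bound equals $(\Psi_p-N_p+1)\lambda_p\tau_p$ by (13), and
$$\Psi_p-N_p+1=N_p(1/\theta_p-1)+1\ge1/\theta_+>1/\alpha.$$
This proves (17).

*Step 4: the individual iterations.* We need (16) only at the points $Y_{p-1}+i\lambda_pz_p$ with $i=1,\dots,N_p$, and (17) only at those with $i=0,\dots,N_p-1$. Add $q\delta$ to each $D_q$, with $\delta>0$ small. Then all these finitely many inequalities are strict for $q\ne p$, and (15) still holds.

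Divide $1,\dots,N=\sum_pN_p$ into consecutive phases of sizes $N_1,\dots,N_P$. For small $\zeta>0$ and $k$ in phase $p$, set
$$x_k=(1-k\zeta)\tau_pu_p,\qquad v_k=z_p,$$
and define $y_k$ by (1). Put $\phi_*=0$. For the first index $k$ of phase $p$, put $\phi_k=D_p(0)$. Within a phase, put
$$\phi_{j+1}=\phi_j+\tfrac12\langle y_j+y_{j+1},x_j-x_{j+1}\rangle.$$

Regard $*$ as a separate phase. For indices in different phases, (8) holds at $\zeta=0$ by (15) and (16). In the global version, so does (9), by (17). By continuity they hold for small $\zeta$.

If $j$, $j+1$ and $k$ all lie in phase $p$, then as $\zeta\downarrow0$,
$$E_{j+1}(y_k)-E_j(y_k)=\zeta\tau_p\lambda_p\left(j-k+\tfrac12+o(1)\right).$$
Replacing $y_k$ by $y_{k-1}$ adds $\zeta\tau_p\lambda_p(1+o(1))$ to this difference. On the other hand,
$$r(t_{j+1}^\alpha-t_j^\alpha)=-\zeta\tau_p\lambda_p(1+o(1)).$$
So, within the phase, both $E_j(y_k)$ and $E_j(y_{k-1})+rt_j^\alpha$ decrease strictly up to $j=k$ and increase strictly afterwards. This proves the remaining cases of (8) and (9).

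Lemma 3.2 now supplies $f$. We have $\Lambda=\{y_*\}$, so $R=K$, and $t_1=1-\zeta$. □

### 3.3 Convergence Results

Recall that $\kappa=1$ in the local version and $\kappa=1/\alpha$ in the global version.

**Theorem 3.1.** Let $0<\alpha<1$ and $K>\kappa$, and let the norm be $l_1$ or $l_\infty$. In either version of the method,
$$\min\{m,T(K)\}\le N(m,K)\le T(K)\qquad\text{for every }m. \tag{20}$$
In particular, $\sup_mN(m,K)=T(K)$. Moreover:

(i) If $\alpha<1/2$, then $T(K)\le K/(1-2\alpha)$, and the ratio of the two sides tends to one as $K\to\infty$.

(ii) If $\alpha=1/2$, then $T(K)=\lceil K^2-\kappa^2\rceil$.

(iii) If $\alpha>1/2$, then $F$ has a unique fixed point $K_\alpha\in(1,\infty)$. For $K<K_\alpha$, $T(K)$ is finite. For $K>K_\alpha$, there are $c_1,c_2>0$, independent of $m$, such that for all large $m$,
$$\exp(\exp(c_1m))\le N(m,K)\le\exp(\exp(c_2m)). \tag{21}$$

The upper bounds hold for every norm. The lower bounds hold already for $g(x)=x$ and strongly convex $f\in C^\infty(\mathbb R^m)$.

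**Proof.** The upper bounds in (20) and (21) follow from Propositions 3.1 and 3.2.

For the lower bound in (20), take $P=\min\{m,T(K)\}$ and $N_p=1$. The numbers $1/F^{p-1}(K)$, $p\le P$, lie in some interval $(\theta_-,\theta_+)$ with $0<\theta_-<\theta_+<1/\kappa$. By (11), $\Psi_p\to F^{p-1}(K)$ as $\beta\downarrow0$. For small $\beta$, Lemma 3.3(i) and Proposition 3.3 therefore give a run of length $P$. Its initial ratio is $Kt_1^{1-\alpha}<K$.

(i) The weighted arithmetic-geometric mean inequality gives $F(s)\le s-(1-2\alpha)$. Hence
$$T(K)\le1+\frac{K-1}{1-2\alpha}\le\frac K{1-2\alpha}.$$
The asymptotic assertion follows because $s-F(s)\to1-2\alpha$ as $s\to\infty$.

(ii) Here $F(s)^2=s^2-1$.

(iii) We have $\log(F(s)/s)=\chi(1/s)$, where
$$\chi(\theta)=(1-\alpha)\log(1-\theta)+\alpha\log(1+\theta).$$
This function is strictly concave on $[0,1)$, with $\chi(0)=0$, $\chi'(0)=2\alpha-1>0$ and $\chi(1-)=-\infty$. It therefore has exactly one zero $1/K_\alpha$ in $(0,1)$. It is positive before this zero, and negative and decreasing after it.

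If $K<K_\alpha$, each application of $F$ along the orbit of $K$ multiplies the current value by at most $F(K)/K<1$. So $T(K)$ is finite.

Let $K>K_\alpha$. Choose $\theta_+$ with
$$1/K<\theta_+<\min\{1/K_\alpha,1/\kappa\},$$
and let $\theta_-=\theta_+/2$. Fix $\beta$ so small that Proposition 3.3 applies, $(1-\beta)K\theta_+\ge1$, and, for some $\gamma>1$,
$$(1-\theta)^{1-\alpha}\big(1+(1-\beta)\theta\big)^\alpha\ge\gamma\qquad(\theta_-\le\theta\le\theta_+).$$
In (11), choose $N_p=\lfloor\theta_+\Psi_p\rfloor$. By induction, $\theta_+\Psi_p\ge\gamma^{p-1}$ and $\theta_p\in[\theta_-,\theta_+]$ for every $p$.

The numbers $\beta$, $W$ and $\gamma$ do not depend on $m$. By Lemma 3.3(ii), we may take $P\ge\exp(cm)$. Proposition 3.3 then gives a run with $K_0<K$ and length at least $N_P\ge\gamma^{P-1}/2$. This proves the lower bound in (21). □

**Remark 3.2.** In the boundary case $K=K_\alpha>\kappa$, (20) gives $N(m,K)\ge m$, and Proposition 3.2 still applies. We have not determined the growth in $m$ at this single value.

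**Example 3.1.** For $\alpha=2/3$, the equation $F(K)=K$ reduces to $K^2-K-1=0$. Since $(1+\sqrt5)/2>3/2$, the golden ratio is the threshold in both versions. With $K=2$, for instance, the worst case for $\alpha=2/3$ is doubly exponential in $m$. With the same $K$ and $\alpha=1/2$, there are at most three updates in any dimension.

The construction also applies to the boxstep and ball-proximal methods of [11, 5].

**Corollary 3.1.** Let $\|\cdot\|_*$ be the $l_\infty$ or $l_1$ norm, and let $K>1$. There is $c>0$ such that, for all large $m$, some strictly concave $d\in C^\infty(\mathbb R^m)$ has the following properties. Its maximizer $y^*$ satisfies $\|y^*\|_*=K$, and the iteration
$$y_0=0,\qquad y_k=\operatorname{argmax}\{d(y):\|y-y_{k-1}\|_*\le1\}$$
needs more than $\exp(\exp(cm))$ steps to reach $y^*$.

**Proof.** Take $\alpha=1$. Then $\kappa=1$ and $\chi>0$ on $(0,1)$, so the construction in the proof of Theorem 3.1(iii) works with any $\theta_+\in(1/K,1)$.

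Since $f$ is smooth and strongly convex, $\nabla f$ is a diffeomorphism of $\mathbb R^m$. Hence the dual function $d$ is smooth and strictly concave, and $\nabla d(y_k)=x_k\ne0$ along the run. If $\|y-y_{k-1}\|_*\le1$, then
$$\langle y-y_k,x_k\rangle=\langle y-y_{k-1},x_k\rangle-t_k\le0.$$
So $y_k$ is the unique maximizer of $d$ on this ball. □

For $K\le1$, by contrast, a single step suffices.

## 4 Convergence of a Class of Approximate Multiplier Methods

We return to $0<\alpha<1$ and an arbitrary norm. Let $\nu:\mathbb R^m\to(0,\infty)$ be convex and continuously differentiable, with
$$\|s\|\le\nu(s)\le\|s\|+\Delta\qquad(s\in\mathbb R^m).$$
Both smoothings in [8], with their parameters held fixed, have this form:

- $\nu(s)=\sum_j\sqrt{s_j^2+\epsilon^2}$, with the $l_1$ norm and $\Delta=m\epsilon$;
- $\nu(s)=\big[\sum_j(s_j^2+\epsilon^2)^q\big]^{1/(2q)}$, with the $l_{2q}$ norm and $\Delta=m^{1/(2q)}\epsilon$.

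Let $x_k\in\operatorname{dom}f$ be a local minimizer of $L(x,y_{k-1})+r\nu(g(x))^\alpha$, and set
$$t_k=\nu(g(x_k)),\qquad\ell_k=r\alpha t_k^{\alpha-1},\qquad y_k=y_{k-1}+\ell_k\nabla\nu(g(x_k)).$$
The first-order optimality condition shows that $x_k$ minimizes $L(\cdot,y_k)$. Thus $x_k$ solves exactly the perturbed program with right-hand side $g(x_k)$. As before, let $K_0=R/\ell_1$.

**Theorem 4.1.** Let $0<\eta<1$, and suppose that $\|g(x_k)\|\ge\Delta/\eta$ for $k=1,\dots,N$.

(i) If $2\alpha+\eta<1$, then $N\le K_0/(1-2\alpha-\eta)$.

(ii) If $\eta\le1/2$, then $N\le\dfrac{4K_0}{1-\alpha}\,C^{(1+C)^m}$, where $C=24/(1-\alpha)$.

**Proof.** Put $v_k=\nabla\nu(g(x_k))$. Convexity and the bounds on $\nu$ give
$$\|v_k\|_*\le1,\qquad\langle v_k,g(x_k)\rangle\ge t_k-\nu(0)\ge(1-\eta)t_k.$$
The proof of Lemma 3.1 then gives (2)–(4) with $\kappa=1$ and with $\ell_kt_k$ replaced by $(1-\eta)\ell_kt_k$. Keep the definitions of $a_k$, $b_k$ and $\Phi_k$. In place of (6), we obtain
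$$b_k\le\frac1{\Phi_k}\le a_k\le\frac1{1-\eta},\qquad\Phi_{k+1}\le\Phi_k\big(1-(1-\eta)a_k\big)^{1-\alpha}(1+b_k)^\alpha.$$

(i) By the weighted arithmetic-geometric mean inequality,
$$\Phi_{k+1}\le\Phi_k-(1-\alpha)(1-\eta)+\alpha\le\Phi_k-(1-2\alpha-\eta).$$
Since $\Phi_1\le K_0$ and $\Phi_N\ge1-\eta$, the assertion follows.

(ii) Repeat the proof of Proposition 3.2 with $\delta=(1-\alpha)/4$. Inequality (7) is unchanged. The ratio $\Phi_{k+1}/\Phi_k$ is again at most $(1-\delta a_k)(1+b_k)$ for steep $k$, and at most $1-\delta a_k$ otherwise. Now $S_{k+1}\le3S_k$, so
$$B\le(6/\delta)^{(1+4/\delta)^m}\le C^{(1+C)^m}.$$
The conclusion follows from $N\le K_0B/\delta$. □

**Remark 4.1.** Fine smoothing does not remove the long runs for $\alpha>1/2$. Fix a program constructed for the global version of (21), and let $\Delta\downarrow0$. The smoothed functions converge locally uniformly to $L^\alpha$, and they are coercive in $x$ uniformly for bounded $y$. Each limiting subproblem has a unique minimizer, and $y_k=-\nabla f(x_k)$ in both methods. By induction on $k$, the global minimizers of the smoothed subproblems converge to the iterates of the given run.
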